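# Selective Holdouts for Validating Collective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A collective classifier can be validated by withholding labels, testing the classifier built without them, and adding its rate of disagreement with the full classifier. With $m$ withheld labels, this gives a bound range of order $\sqrt{\ln(1/\delta)/m}$. We reduce the range to $\ln(1/\delta)/m$, down to the sampling error of the whole cohort, by withholding only correctly classified nodes. The bound holds for every network and classification method, and its order is optimal. For monotone methods, such as label propagation, we also remove the disagreement term.

## 1 Introduction

In many networks, the best evidence about a node comes from the nodes around it. Friends share interests, linked documents share topics, and interacting proteins share functions. Collective classification uses this evidence by spreading known labels across links [1, 2]. A label withheld for validation can therefore change the outputs for many other nodes, and we would like to withhold as few labels as possible.

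Bax, Li, Sonmez, and Cataltepe [3] give a probably approximately correct (PAC) error bound for a *cohort*, a set of nodes split at random into $v$ labeled validation nodes $V$ and $w$ unlabeled working nodes $W$. Let $g^*$ be the full classifier, $h$ a holdout classifier that uses no labels from the cohort, and $d$ their rate of disagreement over $W$. The main theorem of [3] states that, with probability at least $1-\delta$,

$$Pr_W\{g^*\ne y\}\le Pr_V\{h\ne y\}+\Big(1+\frac vw\Big)\sqrt{\frac{\ln(1/\delta)}{2v}}+d. \tag{1}$$

The more useful the cohort's labels are, the larger $d$ becomes. Withholding only $m$ of them reduces $d$, but it widens the range to order $\sqrt{\ln(1/\delta)/m}$.

Bax and Le [4] extend this approach beyond networks, and Bazinet, Zantedeschi, and Germain [5] extend it to other certifiable surrogates. Sharper tail bounds [6] improve the constant in the range. Cross-validation and progressive validation have general guarantees that match those of one holdout [7]. Stronger bounds are known under conditions on the method, including nearest neighbor structure [8, 9], stability [10, 11, 12], and compression properties [13]. Elmecker-Plakolm and Wicker [14] use certificates of stability over neighboring data sets. Feldman et al. [15] study estimation for general data-dependent events, and Gastpar et al. [16] show that some unstable methods have no tight bounds.

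We improve (1) in two ways. First, for any method, withholding $m$ labels gives range $\ln(1/\delta)/m$, plus terms of order $m/v+m/w$. So about $\sqrt{v\ln(1/\delta)}$ withheld labels give the range for which (1) withholds all $v$. Holdouts chosen without looking at the labels cannot do this. Second, if revealing a label never moves an output away from that label, then no disagreement term is needed. The resulting bound is asymptotically tight on every network with non-vanishing class proportions, with no condition on degree, locality, or stability.

Both bounds use the same probability model as (1). Their cost is computation, since they rerun the classifier many times.

## 2 Results

We begin with a bound for arbitrary methods (Theorem 1) and use it to strengthen (1) directly (Corollary 4). Next we remove the disagreement term for monotone methods (Theorem 5). Then we show that the order $\ln(1/\delta)/m$ cannot be improved in either result (Theorems 8 and 9).

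We withhold nodes one at a time. At each step, we measure leave-one-out accuracy over the remaining validation nodes and withhold a random node that was classified correctly. Read backward, this process adds correctly classified nodes, and its number of choices at each step is determined by the accuracy over unlabeled nodes. Comparing the two directions gives the bound. Weighting a random path by its numbers of choices is an idea of Rosenbluth and Rosenbluth [17], and comparing a path with its reversal underlies annealed importance sampling [18]. The resulting test can also be viewed as progressive validation [7] with a betting statistic [19], importance-sampled over holdouts.

Fix a network, a cohort $C$ of $n=v+w$ nodes with $v,w\ge1$, and labels $y(z)\in\{0,1\}$. Let $V$ be a uniformly random size-$v$ subset of $C$, and let $W=C-V$. We write $Pr_V$ and $Pr_W$ for fractions of nodes in those sets, and $I\{\cdot\}$ for an indicator. Throughout, $0<\delta<1$, $L=\ln(1/\delta)$, and $m\in\{1,\dots,v\}$ is chosen in advance.

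For $S\subset C$, let $g_S$ be the output of the classification method on $C-S$ when the known labels in the cohort are those of $S$. The method may use all links, all inputs, and known labels outside the cohort. Any randomness in it is fixed in advance. Let $g^*=g_V$. We wish to bound

$$r^*=Pr_W\{g^*\ne y\}.$$

A *weight function* assigns a number $x(S,z)\in[0,1]$ to each $S\subset C$ and $z\in C-S$, without reference to the partition. A *selective holdout* with weights $x$ starts from $S_0=V$ and does the following for $j=1,\dots,m$:

1. Record the leave-one-out mean $\hat a_j=\frac1{|S_{j-1}|}\sum_{z\in S_{j-1}}x(S_{j-1}-\{z\},z)$.
2. Draw $z_j$ from $S_{j-1}$, giving each $z$ probability proportional to $x(S_{j-1}-\{z\},z)$. If all these weights are zero, draw uniformly.
3. Set $S_j=S_{j-1}-\{z_j\}$, and record $d_j=Pr_W\{g_{S_j}\ne g^*\}$.

Its results are

$$G=\Big(\prod_{j=1}^m\hat a_j\Big)^{1/m}\qquad\text{and}\qquad \bar d=\frac1m\sum_{j=1}^m d_j.$$

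**Theorem 1** *Run a selective holdout with weights $x(S,z)=I\{g_S(z)=y(z)\}$, and let $\hat r=1-G$. For every network, labeling, and classification method, with probability at least $1-\delta$,*

$$r^*\le\Big(1+\frac{m+1}{2w}\Big)\Big(\hat r+(1-\hat r)\frac{\ln(1/\delta)}{m}+\bar d\Big). \tag{2}$$

*The probability is over the partition and the draws of $z_1,\dots,z_m$.*

The proof rests on two lemmas about the unobserved means

$$a_j=\frac1{w+j}\sum_{z\in C-S_j}x(S_j,z).$$

The first relates them to the observed means.

**Lemma 2** *For any weight function, let $R=\prod_{j=1}^m\hat a_j/a_j$, with $R=0$ if some $\hat a_j=0$. Then $E[R]\le1$. Hence, with probability at least $1-\delta$,*

$$\frac1m\sum_{j=1}^m a_j\ge\delta^{1/m}G. \tag{3}$$

*Proof of Lemma 2.* If $\hat a_j>0$, then $x(S_j,z_j)>0$, so $a_j>0$ and $R$ is well defined. For $z\in S_{j-1}$,

$$E\big[\hat a_jI\{z_j=z\}\mid V\text{ and the earlier steps}\big]=\frac{x(S_{j-1}-\{z\},z)}{v-j+1}. \tag{4}$$

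Each $a_j$ is determined by $S_j$. Therefore

$$E[R]=\sum\binom nv^{-1}\prod_{j=1}^m\frac{x(S_j,z_j)}{(v-j+1)a_j},$$

where the sum is over paths $(V,z_1,\dots,z_m)$ with every $x(S_j,z_j)>0$. Index the same paths by $(S_m,z_m,\dots,z_1)$, and use

$$\binom nv\prod_{j=1}^m(v-j+1)=\frac{n!}{(v-m)!\,w!}=\binom n{v-m}\prod_{j=1}^m(w+j).$$

This gives

$$E[R]=\binom n{v-m}^{-1}\sum_{S_m}\ \sum_{z_m}\frac{x(S_m,z_m)}{(w+m)a_m}\ \cdots\ \sum_{z_1}\frac{x(S_1,z_1)}{(w+1)a_1}. \tag{5}$$

Here $z_j$ ranges over the nodes of positive weight outside $S_j$, and $S_{j-1}=S_j\cup\{z_j\}$. By the definition of $a_1$, the innermost sum equals one or is empty. Bound it by one, and treat the sums over $z_2,\dots,z_m$ in the same way. There are $\binom n{v-m}$ sets $S_m$, so $E[R]\le1$.

By Markov's inequality, $\prod_j a_j\ge\delta G^m$ with probability at least $1-\delta$. An arithmetic mean is at least the geometric mean, which gives (3). $\square$

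The second lemma relates the unobserved means to the full classifier, using the disagreement argument of [3].

**Lemma 3** *For the weights in Theorem 1,*

$$r^*\le\Big(1+\frac{m+1}{2w}\Big)\Big(1-\frac1m\sum_{j=1}^ma_j+\bar d\Big).$$

*Proof of Lemma 3.* Each error by $g^*$ in $W$ is an error by $g_{S_j}$ or a disagreement. So $g_{S_j}$ makes at least $w(r^*-d_j)$ errors among the $w+j$ nodes outside $S_j$, and

$$1-a_j\ge\frac{w}{w+j}\,r^*-d_j.$$

Average over $j$. By convexity, the average of $w/(w+j)$ is at least $(1+\frac{m+1}{2w})^{-1}$. $\square$

*Proof of Theorem 1.* Since $\delta^{1/m}\ge1-L/m$, Inequality 3 implies

$$1-\frac1m\sum_ja_j\le\hat r+(1-\hat r)\frac Lm.$$

Substitute into Lemma 3. $\square$

Inequality 1 counts every disagreement with $h$ against $g^*$. With different weights, we can recover the disagreements in which $g^*$ is right.

**Corollary 4** *Run a selective holdout with weights $x(S,z)=I\{g_S(z)=y(z)\ne h(z)\}$. For $0<\delta'<1$, with probability at least $1-\delta-\delta'$, Inequality 1 holds with $d$ replaced by*

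$$d-2\max\Big\{0,\ (\delta')^{1/m}G-\bar d-\frac{m+1}{2w}\Big\}.$$

*Proof of Corollary 4.* Let $\theta=Pr_W\{g^*=y\ne h\}$. Since labels are binary, $r^*=Pr_W\{h\ne y\}+d-2\theta$. Bound $Pr_W\{h\ne y\}$ by applying (1) with $h$ as the full classifier. We have $\theta\ge0$ and $a_j\le\theta+d_j+j/w$. Apply Lemma 2 with $\delta'$ to bound $\theta$ from below. $\square$

Call a method *monotone* if revealing a label never moves an output away from that label. That is, for distinct $z,z'\in C-S$,

$$g_S(z)=y(z')\ \Rightarrow\ g_{S\cup\{z'\}}(z)=y(z').$$

Section 3 gives examples. For these methods, we can use cross-validation with holdouts drawn from one class at a time. For $z\in V$, let $H_z$ be a uniformly random set of $2m$ other validation nodes with the same label as $z$, or all such nodes if there are fewer. Define

$$\hat r_{cv}=\frac1v\sum_{z\in V}Pr\{g_{V-H_z-\{z\}}(z)\ne y(z)\}, \tag{6}$$

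where each probability is over $H_z$ only.

**Theorem 5** *For every network, labeling, and monotone method, with probability at least $1-\delta$ over the partition,*

$$r^*\le\hat r_{cv}+\frac{2\ln(4/\delta)}m+4m\Big(\frac1v+\frac1w\Big). \tag{7}$$

*Also, suppose a fraction $\pi\in(0,1)$ of the cohort has label 1, and let $\sigma^2=\pi(1-\pi)vw/(n-1)$. Then*

$$E[\hat r_{cv}]\le E[r^*]+\frac{m+1}\sigma. \tag{8}$$

We treat the classes separately. For $b\in\{0,1\}$, let $V_b$ be the validation nodes with label $b$, and use the weights

$$x_b(S,z)=\tfrac12\,I\{y(z)=b\}\,\big(1+I\{g_S(z)=b\}\big).$$

Define

$$\theta_b=\frac1w\sum_{z\in W}x_b(V,z),\qquad \hat\theta_b=\frac1v\sum_{z\in V_b}E\big[x_b(V-H_z-\{z\},z)\mid V\big].$$

Then

$$\theta_0+\theta_1=1-\frac{r^*}2,\qquad\hat\theta_0+\hat\theta_1=1-\frac{\hat r_{cv}}2. \tag{9}$$

The next lemma fits a selective holdout inside a random one. Write $(t)_+=\max(t,0)$.

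**Lemma 6** *For a monotone method, the selective holdout with weights $x_b$ satisfies*

$$E[R\mid V]\ge\frac12\left(\frac{(\hat\theta_b-m/v)_+}{\theta_b+m/w}\right)^m.$$

*Proof of Lemma 6.* Fix $V$. If $|V_b|\le m$, the right side is zero. Otherwise, every withheld node has label $b$. By monotonicity, $x_b(S_j,z)\le x_b(V,z)$ for $z\in W$, so

$$a_j\le\frac{w\theta_b+j}{w+j}\le\theta_b+\frac mw. \tag{10}$$

Generate the selective holdout by rejection sampling. Each trial proposes a uniformly random label-$b$ node from the current set and flips a fair coin. The node is withheld if the coin shows heads or the node's weight is one. Weights of label-$b$ nodes are $1/2$ or $1$, so the acceptance probability equals the weight, as required.

Before starting, draw a uniformly random ordering of $V_b$, independent of the coins. In each trial, first decide, with the appropriate probability, whether the proposal will be a node never proposed before. If so, take the next node in the ordering. If not, choose uniformly among the previously proposed nodes that remain. Given the history, the next node in the ordering is uniform over the unproposed nodes, so the proposals have the right distribution.

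Realize $H_z$ as the first $2m$ nodes other than $z$ in the ordering, or all of them if there are fewer. Let

$$Y=\frac1v\sum_{z\in V_b}x_b(V-H_z-\{z\},z).$$

Then $Y$ has mean $\hat\theta_b$.

Let $A$ be the event that the first $2m$ coins include at least $m$ heads. It has probability at least $1/2$, and it is independent of $Y$. On $A$, all $m$ withheld nodes are among the first $2m$ in the ordering. So for each $z\in V_b\cap S_{j-1}$,

$$V-H_z-\{z\}\subseteq S_{j-1}-\{z\},$$

and these sets differ only by label-$b$ nodes. By monotonicity, the weight of $z$ at step $j$ is at least its weight in $Y$. Fewer than $m$ nodes of $V_b$ are missing from $S_{j-1}$, so $\hat a_j\ge(Y-m/v)_+$ for all $j$ on $A$. By Jensen's inequality,

$$E\Big[\prod_j\hat a_j\ \Big|\ V\Big]\ge\frac12E\big[(Y-m/v)_+^m\mid V\big]\ge\frac12(\hat\theta_b-m/v)_+^m.$$

Combine this with (10). $\square$

For the bias of $\hat r_{cv}$, we use the fact that $|V_b|$ fluctuates even though $v$ is fixed.

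**Lemma 7** *Let $\pi_b$ be the fraction of the cohort with label $b$. For a monotone method and $\sigma>0$,*

$$2E[\theta_b-\hat\theta_b]\le\pi_b\frac{2m+1}{2\sigma}+\frac1{4\sigma}.$$

*Proof of Lemma 7.* Let $X=|V_b|$. It is hypergeometric, so it is unimodal with variance $\sigma^2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [20], and each point probability of such a sum is less than $0.47/\sigma$ [21]. By unimodality, the total variation distance between $X$ and $X-1$ equals the largest point probability. So for any function $\phi$ from the integers to $[0,1]$,

$$E[\phi(X)-\phi(X-2m-1)]\le\frac{2m+1}{2\sigma}. \tag{11}$$

Let $f(i,l)$ be the probability that $g_S(z)=b$, where $z$ is a uniformly random label-$b$ node, and $S$ is a uniformly random set with $i$ other label-$b$ nodes and $l$ nodes of the opposite label. By monotonicity, $f$ is nonincreasing in $l$. Let $\phi(i)=f(i,v-i)$ when these counts are feasible, and $\phi(i)=0$ otherwise.

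Given $X$, the expected number of label-$b$ working nodes classified correctly is $(n\pi_b-X)\phi(X)$. If $X\ge2m+1$, the expected number of label-$b$ validation nodes classified correctly in (6) is

$$Xf(X-2m-1,\,v-X)\ge X\phi(X-2m-1).$$

For smaller $X$, the right side is zero and remains a lower bound. Both $V$ and $W$ have expected label-$b$ fraction $\pi_b$, so

$$2E[\theta_b-\hat\theta_b]\le E\Big[\frac{n\pi_b-X}{w}\phi(X)-\frac Xv\phi(X-2m-1)\Big].$$

The two fractions have mean $\pi_b$ and standard deviations $\sigma/w$ and $\sigma/v$. The expected positive part of a centered variable is at most half its standard deviation. So replacing both fractions by $\pi_b$ changes the expectation by at most

$$\frac\sigma2\Big(\frac1v+\frac1w\Big)=\frac{n\pi(1-\pi)}{2(n-1)\sigma}\le\frac1{4\sigma}.$$

Now apply (11). $\square$

*Proof of Theorem 5.* By Lemma 2, $E[R\mid V]$ has mean at most one, so it is at most $2/\delta$ with probability at least $1-\delta/2$. In that case, Lemma 6 gives

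$$\theta_b+\frac mw\ge\Big(\frac\delta4\Big)^{1/m}\Big(\hat\theta_b-\frac mv\Big)_+\ge\hat\theta_b-\hat\theta_b\frac{\ln(4/\delta)}m-\frac mv.$$

With probability at least $1-\delta$, this holds for both classes. Add the two inequalities and use (9) to get (7). Add the two cases of Lemma 7 and use (9) to get (8). $\square$

We now turn to lower bounds. A *validator* sees $V$ and its labels, obtains $g_S$ for sets $S\subseteq V$ of its choice, and returns a bound $B$. It has no other access to the method. It is *valid* if $Pr\{r^*>B\}\le\delta$ for every labeling and method. It is *$q$-blind* if it uses at most $q$ sets, including $V$, chosen without looking at labels or outputs. Ordinary holdouts, nested holdouts, cross-validation, and progressive validation are all blind.

Consider this *test case*. The network is fixed, and the labels are independent fair coins. A vector $u$ disagrees with each label independently with probability $1/4$. The method outputs $u$ if $|S|\ge v-m$, and it outputs zeros otherwise. Theorem 1 observes $\bar d=0$ and $\hat r\le Pr_V\{u\ne y\}\,v/(v-m+1)$. So for $m\le\frac12\sqrt{L\min(v,w)}$ and $L\le m$, it returns $\frac14+O(L/m)$ with probability at least $1-\delta$, by Hoeffding's inequality.

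**Theorem 8** *Let $w\ge4$, $\delta\le1/500$, and $m\ge L$. In the test case, a valid validator returns $B\ge\frac14+\eta$ with probability at least $3/4$, where:*

*(a) $\eta=\dfrac{L}{16m}$ for any validator;*

*(b) $\eta=\dfrac{L}{80\sqrt{m\ln(q/\delta)}}$ for a $q$-blind validator, if $m\ge\ln(q/\delta)$.*

*Proof of Theorem 8.* We construct an overfitted method that sometimes looks exactly like the test case. Using indistinguishable accurate and overfitted outputs follows Gastpar et al. [16]. The coupling is the standard race of exponential clocks; see [22].

Let $\mu_S$ be the distribution of error patterns $e\in\{0,1\}^C$ with independent entries, having mean $\frac14$ on $S$ and $\frac14+\eta$ elsewhere. Draw fair labels $y$ and independent mean-one exponential variables $T_e$. For $|S|\ge v-m$, let $g_S=y\oplus e_S$, where $e_S$ minimizes $T_e/\mu_S(e)$ and $\oplus$ is addition modulo 2. For smaller $S$, output zeros. Each outcome of these draws is a fixed labeling and a fixed method, given by a table. So the validator's failure probability, averaged over the draws, is at most $\delta$.

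Condition on $V$ and the validator's random bits. Let $\mathcal S$ contain all subsets of $V$ of size at least $v-m$ in case (a), and the chosen subsets of that size in case (b). Define

$$Q_S(e)=\frac{\mu_S(e)}{\mu_V(e)},\qquad Z=E_{e\sim\mu_V}\Big[\max_{S\in\mathcal S}Q_S(e)\Big].$$

A pattern $e$ wins for every $S\in\mathcal S$ if $T_e/\min_S\mu_S(e)<T_{e'}/\max_S\mu_S(e')$ for all $e'\ne e$. Therefore

$$Pr\{e_S=e\text{ for all }S\in\mathcal S\}\ge\frac{\min_S\mu_S(e)}{\sum_{e'}\max_S\mu_S(e')}=\mu_V(e)\frac{\min_SQ_S(e)}Z. \tag{12}$$

Call $e$ *good* if $\min_SQ_S(e)\ge\sqrt\delta\,Z$. This depends only on the entries of $e$ in $V$. We claim that good patterns have $\mu_V$-probability at least $1-2^{-8}$.

Under $\mu_V$, each $Q_S$ is a product of at most $m$ independent factors $1+\xi$, where $\xi=4\eta$ with probability $1/4$ and $\xi=-4\eta/3$ otherwise. In case (a), each factor is between $\exp(-4\eta)$ and $\exp(4\eta)$. So $\delta^{1/4}\le Q_S\le\delta^{-1/4}$, and every pattern is good.

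In case (b), let $t=\ln(q/\delta)/L\ge1$, so that $\eta\le1/(80t)$. We have $E[\xi]=0$, $E[\xi^2]=16\eta^2/3$, and $(1-4\eta)^{-10t}\le2$. Taylor's theorem gives

$$E[(1+\xi)^{\pm8t}]\le1+72t^2E[\xi^2]=1+0.06\,tL/m.$$

Since $q\le\exp(tL)$, summing over $\mathcal S$ gives

$$E\Big[\max_SQ_S^{\pm8t}\Big]\le\exp(1.06\,tL)\le(\delta^{-1/6})^{8t}.$$

By Jensen's inequality, $Z\le\delta^{-1/6}$. By Markov's inequality, $\min_SQ_S\ge\delta^{1/6}/2$ with probability at least $1-2^{-8}$. Since $\delta^{1/3}/2\ge\sqrt\delta$, the claim follows.

When all $e_S$ equal $e$, the validator's view is determined by the labels in $V$ and the vector $y\oplus e$. For fair $y$ and $e\sim\mu_V$, this pair has the same distribution as in the test case. It determines whether $e$ is good, and it is independent of the entries of $e$ in $W$.

A binomial variable with $N$ trials and success probability greater than $1/N$ is at least its mean with probability greater than $1/4$ [23]. So the entries in $W$ give $r^*\ge\frac14+\eta$ with probability greater than $1/4$. Sum (12) over good patterns that cause failure, and remove the conditioning:

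$$\delta\ge\frac{\sqrt\delta}4\Big(Pr_{\text{test case}}\{B<\tfrac14+\eta\}-2^{-8}\Big).$$

The probability on the right is therefore at most $4\sqrt\delta+2^{-8}<1/4$. $\square$

A similar construction shows that (7) needs its term of order $L/m$.

**Theorem 9** *Let $\delta\le1/500$ and $m\ge L$. For some labeling and monotone method,*

$$Pr\Big\{r^*\ge\hat r_{cv}+\frac L{30m}\Big\}>\delta.$$

*Proof of Theorem 9.* Let all labels be 1, and let $\eta=L/(6m)$. For each $U\subseteq C$, draw an independent mean-one exponential variable $T_U$, and define

$$\lambda_S(U)=\frac{(1+\eta)^{|S\cap U|}}{(2+\eta)^v\,2^w}.$$

Let $g_S(z)=1$ if $z$ belongs to some $U$ with $T_U\le\lambda_S(U)$, and let $g_S(z)=0$ otherwise. This method is monotone.

Fix $V$. Then $\lambda_V$ is a probability distribution that includes nodes independently, with probability $\frac{1+\eta}{2+\eta}$ in $V$ and $\frac12$ in $W$. Let $A_U$ be the event that $T_U\le\sqrt\delta\,\lambda_V(U)$ and $T_{U'}>\lambda_V(U')$ for all $U'\ne U$. These events are disjoint, and

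$$Pr\{A_U\}=\big(1-\exp(-\sqrt\delta\,\lambda_V(U))\big)\exp(\lambda_V(U)-1)\ge\exp(-1)\sqrt\delta\,\lambda_V(U).$$

Since $(1+\eta)^{-2m-1}\ge\sqrt\delta$, on $A_U$ the full classifier and every classifier in (6) output the indicator of $U$.

For $U\sim\lambda_V$, symmetry and the binomial bound of [23] give $|W-U|/w\ge\frac12$ and $|V-U|/v\le\frac1{2+\eta}$ with joint probability greater than $1/8$. The difference is then at least $\eta/5=L/(30m)$. So the event in the theorem has probability greater than $\exp(-1)\sqrt\delta/8\ge\delta$, averaged over the $T_U$. Some fixed choice of them achieves at least this average. $\square$

## 3 Analysis, Requirements, and Extensions

Here we compare the new bounds with (1), describe what is needed to use them, and give some variations. Let $s=1/v+1/w$, and let $\rho$ be the leave-one-out error rate over $V$.

Suppose first that withholding the $m$ selected labels changes no outputs. Then $\bar d=0$ and $\hat a_j=1-\rho v/(v-j+1)$. For fixed $\rho<1$ and $\delta$, taking $m\approx\sqrt{2L/s}$ makes the right side of (2), to first order as $s\to0$,

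$$\rho+(1-\rho)\frac Lm+\rho\frac{ms}2=\rho+\sqrt{\frac{Ls}2}.$$

This range is smaller than the range in (1) by a factor of $\sqrt{1+v/w}$. For example, let $v=w=10{,}000$, $\delta=0.05$, and $\rho=0.1$. Theorem 1 gives range $0.017$ with 173 labels withheld. Inequality 1 gives $0.024$ with all 10,000 withheld, and $0.095$ with 173 withheld.

Suppose next that each withheld label changes at most $\beta w$ working outputs and $\beta v$ leave-one-out outputs. Then (2) gives $\rho+O(L/m+m(\beta+s))$, and the best $m$ gives an excess of order $\sqrt{L(\beta+s)}$. An ordinary holdout gives $\sqrt{L/m}+\beta m$, which is at least of order $(\beta L)^{1/3}$. For $\beta$ of order $1/v$ and $w\ge v$, the rate improves from $v^{-1/3}$ to $v^{-1/2}$. Validity never depends on this behavior, since the bound measures it on the observed run.

Theorem 5 has range $O(\sqrt{s\ln(4/\delta)})$ when $m$ is near $\sqrt{\ln(4/\delta)/s}$. A smaller $m$ protects against bias in $\hat r_{cv}$. With $m$ near $\sqrt{\sigma\ln(4/\delta)}$, Inequalities 7 and 8 show that the bound exceeds $r^*$ by $O(\sqrt{\ln(4/\delta)/\sigma})$ in expectation. For fixed $\delta$ and class proportions, this is $O(\min(v,w)^{-1/4})$, uniformly over networks and monotone methods. We do not know whether the exponent $1/4$ is optimal.

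Several standard collective classifiers are monotone when they use fixed thresholds and tie rules:

- **Weighted votes** with fixed nonnegative weights. A revealed label adds a vote for its own class.
- **Harmonic label propagation** [24]. A node's score is the expected label of the first labeled node reached by a random walk, with a fixed default in $[0,1]$ if none is reached. Revealing a label $b$ can only change a walk's outcome to $b$.
- **Iterative methods** with states in $[0,1]$, a fixed initialization and schedule, clamped labeled nodes, and updates that are nondecreasing in the states. Monotonicity follows by induction over the updates.
- **Marginals of binary Markov random fields with attractive couplings**, by the FKG inequality [25].

If a method is only nearly monotone, then we can charge for the observed violations alone. For each class $b$, run a selective holdout with weights $I\{g_S(z)=y(z)=b\}$. Let $G_b$ be its geometric mean, and let $\bar d_b$ be the average over $j$ of $Pr_W\{g_{S_j}=b\ne g^*\}$. Since

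$$a_j\le Pr_W\{g^*=y=b\}+Pr_W\{g_{S_j}=b\ne g^*\}+j/w,$$

Lemma 2 shows that for any method, with probability at least $1-\delta$,

$$1-r^*\ge\sum_{b=0}^1\Big((\delta/2)^{1/m}G_b-\bar d_b-\frac{m+1}{2w}\Big)_+.$$

For a monotone method, $\bar d_b=0$ whenever $G_b>0$.

A selective holdout runs the classifier at most $mv$ extra times. To reduce this to $mk$, draw a fresh uniformly random subset of $k$ nodes from $S_{j-1}$ at each step, and use only that subset to compute $\hat a_j$ and draw $z_j$, as in multiple-try sampling [26]. Equation 4 still holds, and so do Lemma 2 and Theorem 1. With $k\approx v/m$, the cost is that of one leave-one-out pass. The estimate $\hat r_{cv}$ can be sampled too, at one run per sample, with Hoeffding's inequality to cover the sampling error.

The value of $m$ must be chosen before seeing the partition. To select the best of $K$ values, replace $\delta$ by $\delta/K$. The network itself may be random, provided that the partition is uniform given the network, its labels, and the cohort. Conditioning on them and averaging then gives the same bounds, which covers the i.i.d. cohorts of Corollary 5 in [3].
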